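# Competitive location with simultaneous pricing: equilibria over price lists are easy with two facilities and hard with three

Claude

*Autonomous unpublished manuscript*

**Keywords:** Pricing; Location; Hotelling model; Nash equilibrium; Computational complexity

**Abstract.** Two firms locate their facilities and then set prices simultaneously. Every customer buys one unit where price plus transportation cost is lowest. This is Hotelling's price game. It often has only mixed equilibria, and these have resisted analysis even for uniformly distributed customers.

We show that if each firm charges a single price from a finite list, an exact equilibrium can be computed in polynomial time, whatever the customer positions and transportation costs. With one unrestricted price per firm we obtain a fully polynomial additive approximation scheme. In both cases, equilibria with positive revenues are Pareto-ordered. The threshold is sharp for price lists: with a third, separately priced facility the problem is $\mathcal{PPAD}$-complete, even on a line, with polynomially bounded data and inverse-polynomial error. If prices range freely in a bounded interval, the same hardness holds with five facilities.

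## 1. Introduction

In this paper we study the computation of price equilibria between two spatially competing firms. Firm A and Firm B own uncapacitated facilities that sell the same service. Each facility posts a mill price, and each customer adds an access cost to that price and chooses the cheapest offer.

Arbib, Pınar and Tonelli (2020) analyzed the version in which Firm A commits to its prices before Firm B acts. On a line they found a sharp boundary. The game is polynomially solvable when Firm A has one facility, while Firm B's reaction alone is $\mathcal{NP}$-hard when Firm A has two. They also pointed out that when prices are easier to change than sites, the appropriate model is a different one: the firms locate in turn and then price simultaneously. They left that model aside, remarking that an equilibrium may exist and still be difficult to compute.

We take up that model. Its price stage goes back to Hotelling (1929) and generally requires mixed strategies. Finding a mixed equilibrium of an arbitrary two-player game is $\mathcal{PPAD}$-complete, and hence believed intractable. The question is whether spatial price competition is any easier. We give two answers, both for customers who always buy exactly one unit.

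(i) *With one price per firm it is easier, for every geography.* For finite price lists, an exact equilibrium can be found in polynomial time (Theorem 5), and so can a solution of the location-then-price game (Corollary 6). For unrestricted prices there is a fully polynomial additive approximation scheme, which also covers Hotelling's continuum of customers (Theorem 7). The reason is that the game becomes a game of rank one once each strategy is reweighted by its price. The same structure describes equilibria with positive revenues by linear programs and orders them by revenue (Proposition 2). It also shows that, without a price cap, there are equilibria with arbitrarily large revenues (Theorem 8).

(ii) *With a third price it is as hard as an arbitrary two-player game.* For price lists, three facilities on a line make the problem $\mathcal{PPAD}$-complete, even with polynomially bounded data and inverse-polynomial error (Theorem 12). With (i), this classifies the problem for every fixed number of facilities per firm. The hardness does not depend on the lists: it holds with five facilities on a line whose prices are free in a common bounded interval (Theorem 13).

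Section 2 reviews related work and Section 3 states the problems. Section 4 derives properties of markets with one price per firm, and Section 5 turns them into algorithms. Section 6 contains the reductions, and Section 7 concludes.

## 2. Literature review

In economics, d'Aspremont, Gabszewicz and Thisse (1979) showed that Hotelling's price game has no pure equilibrium when the firms are close but distinct. Pure equilibria can be restored by shape conditions on the customer distribution (Caplin & Nalebuff, 1991), which discrete markets do not satisfy. Dasgupta and Maskin (1986) proved that Hotelling's game has mixed equilibria. Osborne and Pitchik (1987) studied them for uniform customers. They obtained a partial characterization and computed approximate equilibria of one particular form from nonlinear equations. Closed forms are known in special markets (Shilony, 1977; Varian, 1980), where dividing the equilibrium conditions by the price is a standard step. For undifferentiated products, Baye and Morgan (1999) and Kaplan and Wettstein (2000) found high-profit equilibria with unbounded support. Theorem 8 extends that phenomenon to every bounded spatial duopoly.

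On the computational side, Fischer (2002) considers sequential location followed by an equilibrium in discriminatory prices. Caragiannis et al. (2015) decide the existence of *pure* price equilibria in polynomial time for a fixed number of single-product vendors. Bhaskar and Pyne (2024) compute equilibria of the location game without prices. Mixed price equilibria are studied by Babaioff, Lucier and Nisan (2013) and Hajiaghayi and Shin (2026) in Bertrand networks. There, many sellers offer an identical good and each buyer has access to one or two of them. To our knowledge, no polynomial-time method was known for mixed equilibria of a duopoly with arbitrary access costs, and no hardness result for a fixed number of facilities.

Our algorithm relies on the theory of rank. The rank of a bimatrix game is that of the sum of its payoff matrices (Kannan & Theobald, 2010). Rank one is polynomially solvable by parametric linear programming (Adsul et al., 2021), while rank three is $\mathcal{PPAD}$-hard (Mehta, 2018). The price game itself generally has high rank. That rescaling an opponent's strategies preserves equilibria up to reweighting is folklore; the new point is that here one such rescaling lowers the rank to one.

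Our reduction starts from Chen, Deng and Teng (2009). As in their work and that of Daskalakis, Goldberg and Papadimitriou (2009), a high-stakes game fixes the probabilities of groups of strategies. We also use an idea of Cai and Daskalakis (2011): interactions that are zero-sum only up to inconsistent scalings can encode a general game. The difficulty here is to realize these devices with three prices, when demand depends monotonically on price differences alone.

## 3. General assumptions and problem statement

Let $F_A$ and $F_B$ be the nonempty sets of facilities operated by the two firms, and let $C$ be a set of $n$ customers. Customer $i$ bears a cost $d^i_k$ to reach facility $k$. In the *one-dimensional metric case*, $d^i_k$ is the distance between two points of a line. All data are rational.

### 3.1. Firms' decisions

Facility $k$ charges all its customers the same price $\pi_k\in\Pi_k$. We speak of *price lists* if each $\Pi_k$ is an explicitly given finite set of non-negative numbers. We speak of *free prices* if all the $\Pi_k$ equal $[0,R]$, or all equal $[0,\infty)$. In the latter case prices are *unrestricted*.

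**Assumption 1.** The firms choose their price vectors simultaneously, independently and possibly at random. Each maximizes its expected revenue.

### 3.2. Customers' decisions

**Assumption 2.** Each customer buys exactly one unit, from a facility that minimizes $\pi_k+d^i_k$.

**Assumption 3.** Ties between firms go to Firm B. Ties within a firm go to the nearest facility, and then to the lowest index.

These are the customer rules of Arbib et al. (2020), with a final tie-break added.

### 3.3. Problem statement

A pair of mixed strategies is an *$\varepsilon$-equilibrium* if neither firm can gain more than $\varepsilon$ by deviating. It is an *equilibrium* if this holds for $\varepsilon=0$. It is *well-supported* if every price vector in its supports is within $\varepsilon$ of the best attainable revenue. Algorithms return finitely supported strategies.

**Problem 1.** Given the facilities, customers and price sets, find an equilibrium, or an $\varepsilon$-equilibrium for a given $\varepsilon$.

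**Problem 2.** Firm A opens one facility from a finite set of sites with opening costs, then Firm B does the same, and then prices are set. Find a subgame-perfect equilibrium.

We use two published results.

**Fact 1** (Adsul et al., 2021). An exact equilibrium of a rational bimatrix game of rank one, degenerate or not, can be computed in polynomial time.

**Fact 2** (Chen et al., 2009). Finding an equilibrium of a rational bimatrix game is in $\mathcal{PPAD}$. Finding a $1/N$-equilibrium of an $N\times N$ game with payoffs in $[0,1]$ is $\mathcal{PPAD}$-complete.

The following conversion is standard (Daskalakis et al., 2009).

**Observation 1.** If revenues lie in $[0,V]$ with $V\ge1$, a $1/(16V)$-equilibrium yields a well-supported $1$-equilibrium in polynomial time. Delete each price vector that earns more than $1/4$ below its firm's expected revenue, and renormalize. The deleted mass is at most $1/(4V)$, so every revenue of the rival changes by at most $1/4$. The remaining vectors are within $1/16+3/4$ of optimal.

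**Observation 2.** A firm that charges one common price at several facilities behaves as a single facility, with access cost $\min_k d^i_k$. Our results for one facility per firm allow arbitrary access costs, so they cover this case.

## 4. Equilibrium properties with one price per firm

Let Firm A charge $p\in\Pi_A$ and Firm B charge $q\in\Pi_B$. Customer $i$ buys from A exactly when $p-q<t_i$, where $t_i=d^i_B-d^i_A$ is the customer's *threshold*. Let $D(z)$ be the fraction of customers whose threshold exceeds $z$. In Sections 4 and 5 revenues are measured per customer, so they are
$$pD(p-q)\qquad\text{and}\qquad q\,\bigl(1-D(p-q)\bigr).$$

We allow any probability distribution of thresholds on an interval $[-d,d]$, with $d>0$. In a metric space, the distance between two single facilities is such a bound. A firm sells nothing if its price exceeds the rival's by more than $d$, and the rival then sells to everyone.

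A zero price earns nothing, so it is never a profitable deviation and is never used by a firm with positive equilibrium revenue. We therefore delete it. A list consisting of zero alone makes the problem trivial.

For mixed strategies $x$ of A and $y$ of B, define the expected market shares
$$S_y(p)=\int D(p-q)\,dy(q),\qquad T_x(q)=\int\bigl(1-D(p-q)\bigr)\,dx(p).$$
Let $\mu(x)$ and $\mu(y)$ be the expected reciprocals of the two prices. Say that $y$ *holds A to* $\alpha$ if $pS_y(p)\le\alpha$ for all $p\in\Pi_A$, and define *$x$ holds B to $\beta$* likewise.

**Lemma 1.** *(Balance) Let $\alpha,\beta>0$. If $y$ holds A to $\alpha$ and $x$ holds B to $\beta$, then*
$$\alpha\,\mu(x)+\beta\,\mu(y)\ge1. \tag{1}$$
*Equality holds if and only if $(x,y)$ is an equilibrium with revenues $\alpha$ and $\beta$.*

**Proof.** Every customer buys, so $\int S_y\,dx+\int T_x\,dy=1$. Integrating $S_y(p)\le\alpha/p$ and $T_x(q)\le\beta/q$ gives (1). Equality holds exactly when A earns $\alpha$ at $x$-almost every price and B earns $\beta$ at $y$-almost every price. Since no price earns more, this is the equilibrium condition. □

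**Proposition 2.** *Let $(x,y)$ be an equilibrium with revenues $\alpha,\beta>0$.*

*(a) The equilibria with revenues $\alpha,\beta$ are exactly the pairs of optimal solutions of the two separate programs*
$$\min\{\mu(x'): x'\text{ holds B to }\beta\},\qquad \min\{\mu(y'): y'\text{ holds A to }\alpha\}. \tag{2}$$

*(b) If another equilibrium has revenues $\alpha',\beta'>0$, then $(\alpha-\alpha')(\beta-\beta')\ge0$.*

**Proof.** The pair $(x,y)$ attains equality in (1), and (1) holds for every feasible pair. Hence $x$ and $y$ are optimal, and a feasible pair attains equality exactly when both its members are optimal. This proves (a).

For (b), let $(x',y')$ be the other equilibrium. Apply Lemma 1 to $(x,y')$ and to $(x',y)$:
$$\frac{\mu(x)}{\beta}+\frac{\mu(y')}{\alpha'}\ge\frac1{\alpha'\beta},\qquad \frac{\mu(x')}{\beta'}+\frac{\mu(y)}{\alpha}\ge\frac1{\alpha\beta'}.$$
By the equality case for $(x,y)$ and $(x',y')$, the left-hand sides add up to $1/(\alpha\beta)+1/(\alpha'\beta')$. Therefore $(1/\alpha-1/\alpha')(1/\beta-1/\beta')\ge0$. □

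The programs (2) are linear. In equilibrium, each firm maximizes the harmonic mean of its own price subject to a ceiling on its rival's revenue. Moreover, the firms never have opposite preferences between two equilibria with positive revenues.

By a *grid* we mean a common price list $\{h,2h,\dots,R\}$, with $d$ and $R$ multiples of $h$.

**Lemma 3.** *(Ceiling) Let prices be unrestricted or on a grid. An equilibrium with bounded supports and positive revenues uses no price above $15d$. On a grid, if one firm earns zero in equilibrium, the other uses no price above $2d$.*

**Proof.** For the second claim, the price $h$ of the firm that earns zero sells nothing. Hence the rival's prices are at most $h+d\le2d$.

For the first claim, let $m$ be the largest price in the two supports, and suppose $m>5d$. Put $c=m-2d$ and $\rho=m/(m-5d)$, and define
$$X_0=x[c,\infty),\quad X_1=x[c-d,\infty),\quad Y_0=y[c,\infty),\quad Y_1=y[c-d,\infty).$$

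Both revenues are positive, so the tops of the two supports differ by at most $d$, and each is at least $m-d$. Taking optimal prices that approach these tops gives $\alpha\le mY_0$ and $\beta\le mX_0$. In particular $X_0Y_0>0$.

The price $m-5d$ wins the whole market against any price of at least $c-d$. Hence $\alpha\ge(m-5d)Y_1$ and $\beta\ge(m-5d)X_1$. It follows that $Y_1\le\rho Y_0$ and $X_1\le\rho X_0$.

Now consider the expected volume sold at prices of at least $c$. It is at least
$$(\alpha X_0+\beta Y_0)/m\ge(X_0Y_1+X_1Y_0)/\rho .$$
Such a sale requires one price to be at least $c$ and the other at least $c-d$. This event has probability $X_0Y_1+X_1Y_0-X_0Y_0$. Therefore
$$X_0Y_0\le(1-1/\rho)(X_0Y_1+X_1Y_0)\le2(\rho-1)X_0Y_0 .$$
Thus $\rho\ge3/2$, that is, $m\le15d$. □

Revenues may be discontinuous in the prices, but Lemma 1 lets us pass to limits.

**Lemma 4.** *(Limit) Let prices be unrestricted. Let $(x_k,y_k)$ be supported in $[c,\infty)$ for some $c>0$ and converge weakly to $(x,y)$. Let $\alpha_k\to\alpha>0$ and $\beta_k\to\beta>0$. Suppose that $\alpha_k\mu(x_k)+\beta_k\mu(y_k)\to1$ and that, for all $p,q>0$,*
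$$\limsup_k\, pS_{y_k}(p)\le\alpha,\qquad\limsup_k\, qT_{x_k}(q)\le\beta .$$
*Then $(x,y)$ is an equilibrium with revenues $\alpha,\beta$.*

**Proof.** Let $t$ be an independent random threshold. The event $\{q+t>p\}$ is open, so $S_y(p)\le\liminf S_{y_k}(p)\le\alpha/p$. Similarly, for $0<q'<q$,
$$T_x(q)\le\Pr\nolimits_x[\,p-t>q'\,]\le\liminf T_{x_k}(q')\le\beta/q'.$$
Letting $q'\uparrow q$ shows that $x$ holds B to $\beta$. The function $1/p$ is bounded and continuous on $[c,\infty)$, so (1) holds with equality in the limit. Lemma 1 applies. □

## 5. General access costs, $|F_A|=|F_B|=1$

We assume that $D$ can be evaluated exactly, in polynomial time, at rational arguments. This holds for a finite set of customers and for Hotelling's uniform population.

### 5.1. Problems 1 and 2 with price lists

**Theorem 5.** *With one price per firm and price lists, an exact equilibrium can be computed in polynomial time.*

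**Proof.** Consider the auxiliary bimatrix game with rows $p\in\Pi_A$, columns $q\in\Pi_B$ and payoffs
$$A'_{pq}=pq\,D(p-q),\qquad B'_{pq}=pq\,\bigl(1-D(p-q)\bigr).$$
Since $A'_{pq}+B'_{pq}=pq$, it has rank one. Compute an equilibrium $(x',y')$ by Fact 1, and put
$$x_p=\frac{p\,x'_p}{\sum_r r\,x'_r},\qquad y_q=\frac{q\,y'_q}{\sum_r r\,y'_r}. \tag{3}$$
Then $pS_y(p)=(A'y')_p/\sum_r r\,y'_r$. Hence the best responses to $y$ in the price game are the best responses to $y'$ in the auxiliary game. The same holds for $x$ and $x'$. Since (3) preserves supports, $(x,y)$ is an equilibrium. □

**Corollary 6.** *With price lists, Problem 2 can be solved in polynomial time.*

**Proof.** Compute a price equilibrium for every pair of sites. Using its total revenues net of opening costs, select B's best site against each site of A, and then A's best site. □

*Simple numerical example.* Place A at 0 and B at 3, with one customer at each of these points. Let $\Pi_A=\{4,7\}$ and $\Pi_B=\{3,5\}$. The firms split the market except at $(p,q)=(7,3)$, where B takes it all. There is no pure equilibrium. The auxiliary matrices are
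$$2A'=\begin{pmatrix}12&20\\0&35\end{pmatrix},\qquad 2B'=\begin{pmatrix}12&20\\42&35\end{pmatrix},$$
with equilibrium $x'=(7/15,8/15)$ and $y'=(5/9,4/9)$. Formula (3) gives $x=(1/3,2/3)$ and $y=(3/7,4/7)$, with $\alpha=2$ and $\beta=5/2$. The two terms of (1) are $5/14$ and $9/14$.

### 5.2. Problem 1 with free prices

**Theorem 7.** *Let each firm charge one price, and let $k$ be a positive integer.*

*(a) For unrestricted prices, a well-supported $d/k$-equilibrium with all prices at most $15d$ can be computed in time polynomial in $k$ and the input size. For prices in $[0,R]$, the same time suffices for a well-supported $R/k$-equilibrium.*

*(b) Suppose that prices are unrestricted and that each firm is strictly closer for a positive fraction of the customers. Then the strategy pairs computed in (a) have weak limit points as $k\to\infty$, and each of them is an exact equilibrium.*

**Proof.** Rounding a price down to a multiple of $h$ loses no customer and costs at most $h$. So an exact equilibrium on $\{h,2h,\dots,R\}$ is a well-supported $h$-equilibrium on $[0,R]$. With Theorem 5 and $h=R/k$, this settles the capped case.

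For unrestricted prices, apply Theorem 5 to the grid with $h=d/k$ and $R=16d$. If both revenues are positive, all prices used are at most $15d$ by Lemma 3.

Otherwise one firm earns zero and its rival uses prices of at most $2d$. Move the first firm's mass above $15d$ down to $15d$. That firm still plays a best response. The rival's revenue is unchanged on its support and does not increase elsewhere. So we again have a grid equilibrium with prices at most $15d$.

In both cases a price above $16d$ sells nothing, which proves (a).

In (b), each firm can secure a fixed positive revenue by a sufficiently small fixed price. For large $k$, both revenues therefore exceed some constant $c>0$. A price in the support is at least the revenue it earns, so the supports lie in $[c,15d]$, and limit points exist. The grid equilibria satisfy (1) with equality. Lemma 4 applies along any convergent subsequence on which the revenues also converge. □

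### 5.3. Equilibria with unbounded support

Under sequential pricing, the revenue of a single-facility leader on a line is bounded when there are no opening costs (Arbib et al., 2020, Proposition 8). Lemma 3 is the analogue for simultaneous pricing, and its restriction to bounded supports cannot be dropped.

**Theorem 8.** *Let each firm charge one unrestricted price. For every threshold distribution on $[-d,d]$ and every $\alpha>15d$, there is an exact equilibrium in which A earns $\alpha$ and B earns at least $\alpha-3d$.*

**Proof.** For large $k$, take the grid with $h=d/k$ and $R=kd$. Give B an additional payoff $\lambda q$. Let a third player choose $\lambda\in\{0,\bar\lambda\}$, with $\bar\lambda=R/h+1$, to maximize $\lambda\cdot(\alpha-\text{revenue of A})$. This finite game has a mixed equilibrium. Let $x_k,y_k$ be the firms' strategies in it, and let $\lambda_k$ be the mean of $\lambda$.

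If A earned more than $\alpha$, then $\lambda_k=0$, contradicting Lemma 3. If A earned less than $\alpha$, then $\lambda_k=\bar\lambda$. Then B would charge $R$, and A could earn $R-2d>\alpha$. So A earns exactly $\alpha$.

Let $\beta_k$ be B's payoff, including the additional term. As in Lemma 1,
$$\alpha\,\mu(x_k)+\beta_k\,\mu(y_k)=1+\lambda_k .$$
All prices used by A are at least $\alpha$, so $\beta_k\ge\alpha-3d$. The price $R$ gives $\beta_k\ge\lambda_kR$. For every grid price $u$, the best-response conditions give
$$y_k(u+d,\infty)\le\alpha/u,\qquad x_k(u+d,\infty)\le\beta_k/u. \tag{4}$$

Taking the first grid price $u\ge2\alpha$ shows that B uses some price of at most $3\alpha$. Hence $\beta_k\le3\alpha(1+\lambda_k)\le3\alpha(1+\beta_k/R)$, and so $\beta_k\le6\alpha$ once $R\ge6\alpha$. Consequently $\lambda_k\to0$.

B's prices are at least $\beta_k/(1+\lambda_k)$, so both supports stay away from zero. By (4) the strategies are tight. For fixed $p,q\le R$, rounding down gives $pS_{y_k}(p)\le\alpha+h$ and $qT_{x_k}(q)\le\beta_k+h$. Lemma 4 now applies to a convergent subsequence. □

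In particular, any uniqueness statement for Hotelling's price game needs a bound on the prices or on the supports.

## 6. One-dimensional metric problem, $|F_A|>1$

We return to total revenues, denoted $A(\cdot,\cdot)$ and $B(\cdot,\cdot)$, and reduce from the problem in Fact 2.

Multiply the payoffs of the given $N\times N$ game by $2N$ and round down. This gives integer matrices $G^1,G^2$ with entries in $[0,2N]$. A $1$-equilibrium of $(G^1,G^2)$ is a $1/N$-equilibrium of the given game.

The construction has a scale parameter $Z$. In this section, $O(\cdot)$ hides factors that are polynomial in $N$ and independent of $Z$. We take $Z$ to be a sufficiently large polynomial in $N$, and set
$$K=18N^2,\qquad \Gamma=18K,\qquad u=45N,\qquad W=\Gamma Z,\qquad R=10Z .$$

The idea is as follows. Each firm mixes between a low and a high price level, and fine adjustments within a level encode a strategy of the bimatrix game. When A is high and B is low, B undercuts A's nearer facility and competes with the farther one. The marginal customer is then worth a different amount to A, and this destroys the rank-one structure.

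### 6.1. Problem 1 with price lists

*Facilities and prices.* Firm B owns facility 0, at position $0$. Firm A owns facilities 1 and 2, at positions $4Z$ and $16Z$. Let $P_L=3$, $P_H=6$, $Q_L=1$ and $Q_H=3$. For levels $g,r\in\{L,H\}$ and indices $i,j\in\{1,\dots,N\}$, put
$$p_{gi}=P_gZ+ui,\qquad q_{rj}=Q_rZ+j .$$
The lists are $\Pi_0=\{q_{rj}\}$, $\Pi_1=\{p_{gi}\}$ and $\Pi_2=\Pi_1+3Z$. We call $(\pi_1,\pi_2)=(p_{gi},\,p_{gi}+3Z)$ the *matched pair* $(g,i)$.

*Thresholds.* For prices in $[0,R]$, customers choose as follows.

- A *left* customer, at $\xi\in(0,4Z)$, has threshold $t=2\xi-4Z$. This customer uses facility 1 if $\pi_1-\pi_0<t$, and facility 0 otherwise.
- A *right* customer, at $\xi\in(4Z,16Z)$, has threshold $t=2\xi-20Z$. Apart from ties, this customer uses facility 2 if $\pi_2-\min\{\pi_1,\pi_0+4Z\}<t$. Otherwise the customer uses whichever of facilities 1 and 0 attains the minimum.

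We specify customers by their thresholds.

*Large groups.* Place $W$ customers at facility 0 and $W$ customers at facility 2. The former use facility 0 whenever $\pi_0<4Z$, and the latter always use facility 2. Add $4W$ right customers with threshold $3Z+1/4$, called *switchers*. They are nearer to facility 2 than to facility 1.

*Blocks.* For each *cell* $(g,r)$ we add a block of $O(1)$ customers, with the parameters in Table 1.

**Table 1.** Parameters of the four cells. $I$ is the identity matrix.

| Cell $(g,r)$ | Side | Base | $s$ | $s'$ | $\Delta$ | $a$ | $b$ | $c$ |
|---|---|---|---|---|---|---|---|---|
| $LH$ | left | $0$ | $5\Gamma/3$ | $\Gamma/3$ | $KI$ | 30 | 3 | 3 |
| $LL$ | left | $2Z$ | $5\Gamma/3$ | $\Gamma$ | $-G^1-3G^2$ | 30 | 1 | 3 |
| $HH$ | left | $3Z$ | $5\Gamma/6$ | $\Gamma/3$ | $-KI$ | 45 | 3 | 6 |
| $HL$ | right | $4Z$ | $\Gamma/9$ | $5\Gamma$ | $G^1+2G^2$ | 9 | 5 | 9 |

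Fix a cell and define the integers
$$M_{ij}=M_0-s\,ui+s'j+\Delta_{ij}.$$
Order the pairs $(i,j)$ by increasing $ui-j$. Then $M_{ij}$ decreases along this order. Indeed $|\Delta_{ij}|\le K$, so a step within a row lowers it by at least $s'-2K>0$. A step from $(i,1)$ to $(i+1,N)$ lowers it by at least $su-s'(N-1)-2K\ge5\Gamma-2K>0$.

For a left block, let $\kappa$ be the total size of the left blocks with a larger base. For the right block, let $\kappa=0$. Choose $M_0$ so that the last value $M_{N1}$ equals $3\kappa+1$. This defines the left blocks in the order $HH$, $LL$, $LH$.

At the threshold $\text{base}+ui-j+1/2$, place as many customers as the drop from $M_{ij}$ to the next value, taking the value after the last to be 0. Then exactly $M_{ij}$ customers of the block have a threshold above $\text{base}+ui-j$.

The *matched game* is the game in which A is confined to matched pairs and B to $\Pi_0$.

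**Lemma 9.** *(Revenues) If A plays the matched pair $(g,i)$ and B plays $q_{rj}$, then, with the parameters of cell $(g,r)$,*
$$A=\Gamma Z^2a+Z\,(c\,\Delta_{ij}+f_j)+O(1),\qquad B=\Gamma Z^2b+Z\,(-Q_r\Delta_{ij}+f'_i)+O(1).$$
*Here $f_j=O(1)$ depends only on the cell and $j$, and $f'_i=O(1)$ depends only on the cell and $i$.*

**Proof.** In the cells other than $HL$ we have $\pi_1<\pi_0+4Z$. Facility 2 serves the $W$ customers at its site, the switchers and the entire right block. Since $\pi_1-\pi_0=\text{base}+ui-j$, facility 1 serves $M_{ij}+\kappa$ left customers. Facility 0 serves everyone else.

In cell $HL$ we have $\pi_1>\pi_0+4Z$, so facility 1 serves nobody. Since $\pi_2-\pi_0-4Z=4Z+ui-j$, facility 2 serves the $W$ customers at its site and $M_{ij}$ customers of the right block. Facility 0 serves everyone else, including the switchers.

Let $w_AW$ and $w_BW$ be the numbers of large-group customers served by the two firms. Thus $(w_A,w_B)=(1,5)$ in cell $HL$, and $(5,1)$ in the other cells. These customers give the leading terms $\Gamma Z^2a$ and $\Gamma Z^2b$.

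A sells to the cell's own block at the price $cZ+ui$. So the terms of order $Z$ in A's revenue that depend on $i$ are
$$Z\bigl[(w_A\Gamma-cs)\,ui+c\,\Delta_{ij}\bigr].$$
The terms of order $Z$ in B's revenue that depend on $j$ are
$$Z\bigl[(w_B\Gamma-Q_rs')\,j-Q_r\Delta_{ij}\bigr].$$
By Table 1, $cs=w_A\Gamma$ and $Q_rs'=w_B\Gamma$ in every cell. □

The next lemma removes unmatched pairs. It allows small price perturbations, which Section 6.2 will need.

**Lemma 10.** *(Rounding) Let $x$ be finitely supported on pairs $\pi\in[0,R]^2$ with $\pi_2$ within $1/Z$ of $\Pi_2$. Let $y$ be finitely supported on prices within $1/Z$ of $\Pi_0$. Suppose that no point in either support can be improved by more than 1 by switching to a matched pair or to a price in $\Pi_0$, respectively.*

*Round each $\pi$ to the matched pair $\hat\pi$ with the nearest second coordinate, and each $\pi_0$ to the nearest $\hat\pi_0\in\Pi_0$. The resulting pair $(\hat x,\hat y)$ is an $O(1)$-equilibrium of the matched game.*

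**Proof.** We first exclude pairs with $\pi_2-\pi_1>3Z+1/4$. Under such a pair the switchers do not use facility 2. Measure revenues in units of $\Gamma Z^2$, ignoring errors of $O(1/Z)$.

- If $\pi_1\le5Z+N+1$, the pair earns at most $4\cdot5+9=29$. A low matched pair earns 30 against either level of B.
- Otherwise $\pi_2$ is at the high level. The pair earns at most $4\cdot6+9=33$ against B's high level. Against B's low level, facility 1 is undercut and the pair earns 9. An even mixture of a low and a high matched pair earns $37.5$ and $19.5$, respectively.

So no such pair is in the support of $x$.

Now take $\pi$ and $\pi_0$ in the supports. Then $\pi_1\ge\hat\pi_1-1/4-1/Z$. Compare the customers' choices with those at $(\hat\pi,\hat\pi_0)$. In cell $HL$, facility 1 is still undercut. All block thresholds are half-integers, so no choice changes. In the other cells, all right customers still use facility 2, and no left customer moves to facility 1. The only possible change is that some left customers move from facility 1 to facility 0. Let $\chi\in\{0,1\}$ indicate whether this happens.

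We claim that
$$A(\pi,\pi_0)\le A(\hat\pi,\hat\pi_0)+O(1)-Z\chi, \tag{5}$$
$$-O(1)\le B(\pi,\pi_0)-B(\hat\pi,\hat\pi_0)\le O(1)+O(Z)\,\chi. \tag{6}$$
There are $O(Z)$ customers, so rounding $\pi_0$ and $\pi_2$ changes revenues by $O(1)$. Only $O(1)$ customers can move. This gives (6), and it gives (5) in cell $HL$.

In another cell, the revenue of facility 1 at the rounded prices is $\hat\pi_1(M_{ij}+\kappa)$, where $\hat\pi_1\ge3Z$. There are two cases.

- If some customer of the cell's own block still uses facility 1, then $\pi_1\le\hat\pi_1+O(1)$. The actual revenue of facility 1 is at most $(\hat\pi_1+O(1))(M_{ij}+\kappa-\chi)$.
- If none does, its actual revenue is at most $10Z\kappa$. This is at most $3Z(M_{ij}+\kappa)-Z$, because $M_{ij}\ge3\kappa+1$.

Both cases give (5).

A matched pair $\sigma$ earns the same against $\pi_0$ as against $\hat\pi_0$. So the hypothesis and (5) give
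$$A(\sigma,\hat y)\le A(x,y)+1\le A(\hat x,\hat y)+O(1)-Z\,\mathbb E\chi .$$
This bounds A's gain from deviating. Averaging over $\sigma\sim\hat x$ also shows that $\mathbb E\chi=O(1/Z)$. Then, for $q\in\Pi_0$, the hypothesis and (6) give
$$B(\hat x,q)\le B(x,q)+O(1)\le B(x,y)+O(1)\le B(\hat x,\hat y)+O(1).\qquad\square$$

**Lemma 11.** *(Decoding) In an $O(1)$-equilibrium of the matched game, every level has positive probability. Let $x^g$ and $y^r$ be the distributions of $i$ and $j$ conditional on the levels $g$ and $r$. Then $(x^L,y^L)$ is an $O(1/Z)$-equilibrium of $(G^1,G^2)$.*

**Proof.** Let $X$ and $Y$ be the probabilities that A and B play their high levels. By Lemma 9, $(X,Y)$ is an $O(1/Z)$-equilibrium of the $2\times2$ game with payoffs $(a,b)$.

In that game, changing $X$ to $X'$ gains A the amount $36(X'-X)(Y-\frac7{12})$. Changing $Y$ to $Y'$ gains B the amount $-4(Y'-Y)(X-\frac12)$. Divide these gains by 36 and by 4, and add them:
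$$\left(X'-\tfrac12\right)\left(Y-\tfrac7{12}\right)-\left(Y'-\tfrac7{12}\right)\left(X-\tfrac12\right)\le O(1/Z).$$
Choosing $X',Y'\in\{0,1\}$ to maximize the left side gives $X=\frac12+O(1/Z)$ and $Y=\frac7{12}+O(1/Z)$.

Next consider deviations within a level. They leave the terms $a,f_j$ (for A) and $b,f'_i$ (for B) in Lemma 9 unchanged. Put
$$v=\tfrac57\,\Delta^{LL}y^L,\qquad w=\tfrac{15}{14}\,\Delta^{HL}y^L .$$
Substitute the values of $X$, $Y$ and $c$, and drop positive constant factors. Up to an error $\eta=O(1/Z)$, we obtain:

1. $x^L$ maximizes $z\cdot(Ky^H+v)$;
2. $x^H$ maximizes $z\cdot(-Ky^H+w)$;
3. $y^H$ minimizes $K(x^L-x^H)\cdot z$;
4. $y^L$ minimizes $(x^L)^{\top}\Delta^{LL}z+(x^H)^{\top}\Delta^{HL}z$.

In each case $z$ ranges over the probability vectors.

By Table 1, $v+w=\frac5{14}G^1y^L$ and $\|w\|_\infty\le8N$. Let $\delta=\|x^L-x^H\|_1$. Some coordinate of $x^L-x^H$ is at most $-\delta/(2N)$, so condition 3 gives
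$$K(x^L-x^H)\cdot y^H\le-9N\delta+\eta .$$
Apply conditions 1 and 2 with the same unit vector $z$, and add:
$$\max_i\,(v+w)_i-2\eta\le x^L\cdot v+x^H\cdot w+K(x^L-x^H)\cdot y^H\le x^L\cdot(v+w)-N\delta+\eta .$$
Hence $\delta=O(1/Z)$, and $x^L$ is an $O(1/Z)$-best response to $y^L$ in $G^1$.

Finally, $\Delta^{LL}+\Delta^{HL}=-G^2$. The objective in condition 4 is therefore $-(x^L)^{\top}G^2z$, up to $O(\delta)$. So $y^L$ is an $O(1/Z)$-best response to $x^L$ in $G^2$. □

**Theorem 12.** *For all fixed $|F_A|,|F_B|\ge1$ with $|F_A|+|F_B|\ge3$, Problem 1 with price lists is $\mathcal{PPAD}$-complete. It remains so in the one-dimensional metric case, with polynomially bounded integer positions and prices, and with inverse-polynomial $\varepsilon$.*

**Proof.** For a fixed number of facilities, the price game is a bimatrix game of polynomial size. So the problem is in $\mathcal{PPAD}$.

For hardness, take the market above. It has $n=O(Z)$ customers. By Observation 1, a $1/(16nR)$-equilibrium gives a well-supported 1-equilibrium, which satisfies the hypothesis of Lemma 10. For sufficiently large $Z$, Lemmas 10 and 11 then give a $1$-equilibrium of $(G^1,G^2)$. Multiplying all positions and prices by 8 makes them integers.

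No ties occur at listed prices, so the names of the firms can be exchanged. Further facilities can be placed so far away that nobody uses them. □

### 6.2. Problem 1 with free prices

Two more facilities suffice to make the firms keep to the lists of their own accord.

**Theorem 13.** *Let $|F_A|=3$ and $|F_B|=2$, and let all prices be free in $[0,R]$. In the one-dimensional metric case, with polynomially bounded integer positions and $R$, finding an $\varepsilon$-equilibrium for inverse-polynomial $\varepsilon$ is $\mathcal{PPAD}$-complete.*

**Proof.** *Construction.* Let $n$ be the number of customers in Section 6.1, and put $\Lambda=4nR^2$ and $\theta=\Lambda^{-3}$. Replace each of those customers by $\Lambda$ copies, and call the copies the *core*.

Add two *anchor* facilities. One belongs to A and lies at $-12Z$, next to facility 0. The other belongs to B and lies at $28Z$, next to facility 2. Place $\Lambda^7$ customers at each anchor. Since $12Z>R$, these customers always use their anchor, and core customers never use an anchor.

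For $f\in\{0,2\}$, let $\ell_1<\dots<\ell_{2N}$ be the list $\Pi_f$ of Section 6.1. Between $f$ and the adjacent anchor, place a *gadget* of customers. For each $k$, it has
$$\lfloor\Lambda^3/\ell_k\rfloor-\lfloor\Lambda^3/\ell_{k+1}\rfloor$$
customers who are indifferent between paying $\ell_k+\theta$ at $f$ and paying $R$ at the anchor. The second term is 0 for $k=2N$.

Gadget customers use only $f$ or the anchor, with one exception: facility 1 may attract those of the left gadget when $\pi_0>4Z$.

By Observation 1, it suffices to decode a well-supported 1-equilibrium.

*Anchors.* Raising an anchor's price from below $R-\theta/2$ to $R$ gains at least $\Lambda^4/2$ from the customers at its site. It loses at most $R\Lambda^3$ in the gadget. So on the supports, both anchor prices are at least $R-\theta/2$.

*Gadgets.* Given these anchor prices, a listed price $\ell_k$ earns $f$ at least $\Lambda^3-R$ in its gadget. For $f=0$ this uses $\ell_k<4Z$.

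An arbitrary price $\pi_f$ earns at most $\pi_f\Lambda^3/\ell_k$ in the gadget, where $\ell_k$ is the least listed price with $\ell_k\ge\pi_f-\theta$. It earns nothing if there is no such price. This bound never exceeds $\Lambda^3+1$. If $\pi_f$ is farther than $1/\Lambda$ from the list, it is at most $\Lambda^3-\Lambda^2/R$.

The entire core is worth at most $\Lambda nR$, and $\Lambda^2/R-\Lambda nR>R+1$. Also, $\pi_0$ does not affect the revenue of B's anchor. Hence every $\pi_0$ in B's support is within $1/\Lambda$ of $\Pi_0$.

In particular $\pi_0<4Z$, so $(\pi_1,\pi_2)$ does not affect A's revenue to the left of facility 0. The same argument then shows that every $\pi_2$ in A's support is within $1/\Lambda$ of $\Pi_2$.

*Decoding.* From a support point, switch to a matched pair or to a price in $\Pi_0$, keeping the anchor price. This loses at most $R+1$ in the gadget, so it gains at most $R+2$ in the core. In the market of Section 6.1 the gain is at most $(R+2)/\Lambda\le1$. Thus the marginal distributions of $(\pi_1,\pi_2)$ and $\pi_0$ satisfy the hypothesis of Lemma 10, and Lemma 11 completes the reduction. Multiplying positions and prices by $2\Lambda^3$ makes the data integers of polynomial size.

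*Membership.* We use a standard discounting argument (see Balcan et al., 2008). For an arbitrary instance with $n$ customers, let $\gamma=\min\{1,\varepsilon/(3nR)\}$ and $h=\gamma^2R$. Replace each price $\pi_k$ of one firm by
$$\pi'_k=h\lfloor(1-\gamma)\pi_k/h\rfloor .$$
A customer who paid $\pi_k>0$ stays with that firm, say at facility $l$. Comparing the two choices gives $\pi_l-\pi'_l\ge\pi_k-\pi'_k$. Hence $\gamma\pi_l+h\ge\gamma\pi_k$, and
$$\pi'_l\ge\pi_k-h/\gamma-\gamma R-h\ge\pi_k-\varepsilon/n .$$
So an exact equilibrium over the multiples of $h$ in $[0,R]$ is an $\varepsilon$-equilibrium. That bimatrix game has polynomial size, and Fact 2 applies. □

Unless every problem in $\mathcal{PPAD}$ is solvable in polynomial time, the settings of Theorems 12 and 13 therefore admit no fully polynomial approximation scheme.

## 7. Conclusions

We studied competitive location when prices are set simultaneously and every customer buys one unit. With one price per firm, reweighting turns the price game into a game of rank one. This gives exact polynomial algorithms for price lists and a fully polynomial additive approximation scheme for free prices, whatever the geography. With price lists, one more facility on a line makes the problem $\mathcal{PPAD}$-complete. The boundary between one and two facilities of Firm A, found by Arbib et al. (2020) for sequential pricing, thus reappears for equilibria, through a different mechanism.

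Some cases remain open. For free prices, our hardness proof uses five facilities and a price cap. We do not know whether three or four facilities suffice, or whether the cap can be removed. For two facilities with free prices, we do not know whether the running time can be made polynomial in $\log(1/\varepsilon)$. Finally, the linear programs (2) may help to decide whether Hotelling's original price game has only one equilibrium with bounded support at each pair of locations.
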